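# Exact Proximal Sampling with Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the proximal sampler draws from $\exp(-f(x)-\frac1{2\eta}\|x-y\|^2)$ on $\mathbb R^d$. When the smoothness constant $L$ of $f$ is unknown, existing implementations either use steps $\eta\approx1/(Ld)$ or accept a bias. We ask whether the bias can be removed at the larger step size $\eta\approx 1/(L\sqrt d)$, and find that the answer depends on the oracle. With gradients, we give a sampler that is exact for every convex $f$ and every $\eta$. It is told nothing about $L$, and makes at most 40 queries on average when $\eta\le c/(L\sqrt{d\log d})$. With function values alone, the optimal cost in the same range is $\Theta(1+\eta Ld/\log d)$, although $O(1)$ values suffice if $L$ is known. Not knowing $L$ therefore costs a zeroth-order exact sampler a factor of nearly $\sqrt d$, and a constant number of gradients removes this cost.

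## 1 INTRODUCTION

Guarantees for sampling from $\pi\propto\exp(-f)$ usually assume that the algorithm knows a smoothness constant $L$ for $f$. This constant is seldom available, so it matters what happens when the step size is too large. For the proximal sampler (Lee et al., 2021; Chen et al., 2022), the outcome is decided by the inner loop, which samples from
$$\pi^{X|Y=y}\propto\exp\big(-f(x)-\tfrac1{2\eta}\|x-y\|^2\big).$$

The two standard inner loops fail in opposite ways. *Plain* rejection sampling is exact for every convex $f$, but may need $(1+\eta L)^{d/2}$ trials. This confines it to $\eta\approx1/(Ld)$. The *clipped* rejection sampler of Fan et al. (2023) always needs $O(1)$ trials. Its total variation error is guaranteed to be at most $\zeta$ only when $\eta L\sqrt d\lesssim1/\log(1/\zeta)$.

Yuan et al. (2025) remove $L$ from the second method. They estimate a sub-exponential norm from $n$ pairs of function values and reduce $\eta$ until the estimate is small. Their convergence theorem treats the estimate as error-free and sends $\zeta$ to zero, which also sends the step size to zero. This suggests a question that, to our knowledge, has not been asked:

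> *Can the inner loop have $\zeta=0$ at step size about $1/(L\sqrt d)$ without knowing $L$?*

A recent preprint gives a dimension-free exact sampler under a promised Lipschitz bound (arXiv:2612.35381). Our difficulty is the absence of a promise. The sampler must stop quickly on good potentials, yet remain exact on bad ones that happen to look good at the queried points. Our contributions are the following.

- We add to the clipped sampler a gradient test and a rarely used step that restores the clipped mass. The result is exact for all convex potentials and has constant cost for $\eta\lesssim1/(L\sqrt{d\log d})$ (Theorem 3.3). This step is larger than that of plain rejection by a factor of order $\sqrt{d/\log d}$.
- We give an exact version that uses only function values and costs $O(1+\eta Ld/\log d)$ (Theorem 4.2).
- We prove a matching lower bound for all algorithms that use only function values (Theorem 5.1).

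The table shows the expected queries per exact sample at $\eta=c/(L\sqrt{d\log d})$.

| Oracle | $L$ known | $L$ unknown, plain rejection | $L$ unknown, this work |
|---|---|---|---|
| Values and gradients | $O(1)$ | $\exp(\tilde\Theta(\sqrt d))$ | $O(1)$ |
| Values only | $O(1)$ | $\exp(\tilde\Theta(\sqrt d))$ | $\Theta(\sqrt d/\log^{3/2}d)$ |

Section 2 fixes the model. Sections 3 and 4 present the two samplers, and Section 5 proves the lower bound. Appendix A.1 discusses related work and the origin of the tools.

## 2 PRELIMINARIES

Let $d\ge2$, let $\gamma=\mathcal N(0,\mathbf I_d)$, and let $\Phi$ be the standard normal distribution function. The letters $c,C$ denote positive universal constants.

**Assumption 2.1.** The potential $f:\mathbb R^d\to\mathbb R$ is convex.

Take any point $\bar x$ with a subgradient $f'(\bar x)$. Substitute $x=y-\eta f'(\bar x)+\sqrt\eta\,u$ and set
$$g(u)=f(x)-f(\bar x)-\langle f'(\bar x),x-\bar x\rangle .$$
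Then $g$ is **convex and nonnegative**, and $\pi^{X|Y=y}$ becomes
$$\nu_g\propto e^{-g}\gamma .$$
Our exactness claims use only these two properties of $g$.

Let $\mathcal S(\beta)$ be the class of convex $g\ge0$ with $g(0)=0$ and $\beta$-Lipschitz gradient, and let $\mathcal S(\infty)=\bigcup_\beta\mathcal S(\beta)$. If $f$ is $L$-smooth and $\bar x$ minimizes $f+\frac1{2\eta}\|\cdot-y\|^2$, then $g\in\mathcal S(\eta L)$.

We count the queries made after $\bar x$ is given. Real arithmetic and Gaussian and uniform draws are free. For cost bounds only, we call $g$ *tame* if $g(u)\le(d+\|u\|)^d$ for all $u$. Every $g\in\mathcal S(1)$ is tame.

We use three published results.

**Fact 2.2** (Nemirovski & Yudin, 1983; Protasov, 1996). *Given a convex function $F$ on a ball in $\mathbb R^d$ and $\delta\in(0,\frac12]$, a deterministic algorithm finds $w$ with $F(w)-\min F\le\delta(\max F-\min F)$. It uses a number of values of $F$ that is polynomial in $d$ and $\log(1/\delta)$.*

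**Fact 2.3** (Ehrhard, 1983). *For convex $g$, the function $t\mapsto\Phi^{-1}(\gamma(g\le t))$ is concave.*

**Fact 2.4** (Huber, 2016). *Given $A>1$ and a coin of unknown bias $p$ with $Ap\le\frac12$, one can simulate a coin of bias exactly $Ap$ with $O(A)$ flips in expectation.*

## 3 EXACT REJECTION SAMPLING WITH A GRADIENT TEST

### 3.1 Clipped rejection sampling revisited

Fan et al. (2023) draw $x,z\sim\gamma$, form
$$G=g(z)-g(x),\qquad\rho=e^G,$$
and accept $x$ with probability $\min(\rho/2,1)$. The weight $\rho/2$ would give exactly $\nu_g$, since it is proportional to $e^{-g(x)}$. All of the bias comes from omitting the last term in
$$\rho/2=\min(\rho/2,1)+(\rho/2-1)_+ .\tag{1}$$

We make two changes. First, we discard reference points $z$ that fail a test. This multiplies the weight by a function of $z$ alone, so it introduces no bias. Second, we generate the last term of (1) with a separate proposal. That proposal costs $\mathrm{poly}(d)$ queries, but it favors large $\rho$ so strongly that it is rarely needed.

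The parameters depend only on $d$:
$$k=\lceil C_0\log d\rceil,\quad \varepsilon=\frac1{\sqrt{8k}},\quad\theta=e^{-k/4},\quad N=10k^2d,\quad\tau=\frac{\pi}{2N}.$$
Here $C_0$ is a sufficiently large universal constant. In particular, $k\ge8\log(16d^{1/4})\ge 12$.

### 3.2 A Hamiltonian proposal for the clipped mass

Since no bound on $\nabla g$ is available, we steer the proposal with a Lipschitz minorant of $g$. Let $\psi(u)=\|u\|^2/2$ for $\|u\|\le\varepsilon$, and $\psi(u)=\varepsilon\|u\|-\varepsilon^2/2$ otherwise. Define
$$F_q(w)=g(w)+\psi(q-w),\qquad h(q)=\min_wF_q(w).$$
Let $\hat w(q)$ be a deterministically computed point with $F_q(\hat w(q))\le h(q)+\tau^2/2$, and put $b(q)=\nabla\psi(q-\hat w(q))$. We call $z$ **flat** if $F_z(\hat w(z))\ge g(z)-\varepsilon^2/2$.

**Lemma 3.1.** *For every convex $g\ge0$, the following hold.*

1. *The function $h$ is $\varepsilon$-Lipschitz and $h\le g$. Also $\|b(q)\|\le\varepsilon$, and $b(q)$ is within $\tau$ of a subgradient of $h$ at $q$.*
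2. *If $g$ has a subgradient of norm at most $\varepsilon$ at $z$, then $z$ is flat. If $z$ is flat, then $h(z)\ge g(z)-\varepsilon^2$.*
3. *The point $\hat w(q)$ is computable from finitely many values of $g$. For tame $g$, at most $(kd(1+\|q\|))^C$ values suffice, with $C$ independent of $C_0$.*

*Proof.* See Appendix A.2. □

> **Algorithm 1: Hamiltonian proposal**
>
> 1. Draw $v_0=(q_0,p_0)\sim\mathcal N(0,(1+1/d)\mathbf I_{2d})$.
> 2. For $j=0,\dots,N-1$, set $p'=p_j-\tau k\,b(q_j)$ and
> $$v_{j+1}=(q_{j+1},p_{j+1})=(q_j\cos\tau+p'\sin\tau,\ -q_j\sin\tau+p'\cos\tau).$$
> 3. Return $x=q_N$, $z=-p_N$, and
> $$Q=(1+1/d)^{-d}\exp\Big(\frac{\|v_N\|^2}2-\frac{d\|v_0\|^2}{2(d+1)}\Big).$$

The next lemma is the key estimate. It holds at every point, with no exceptional event, which is what exactness requires.

**Lemma 3.2.** *For every convex $g\ge0$, the number $Q=Q(x,z)$ is the density of the output of Algorithm 1 with respect to $\gamma\otimes\gamma$. For every $x$ and every flat $z$,*
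$$(\rho/2-1)_+\le\theta\,Q(x,z).$$

*Proof.* See Appendix A.3. □

### 3.3 The exact sampler

We say that $z$ passes the **gradient test** if $\|\nabla g(z)\|\le\varepsilon$. Convex functions are differentiable almost everywhere, so the test is almost surely well defined.

> **Algorithm 2: Exact rejection sampling**
>
> Repeat independent rounds until a point is accepted. In each round, choose branch (a), (b) or (c) with probabilities proportional to $1,1,\theta$.
>
> **(a)** Draw $x\sim\gamma$ and accept it with probability $e^{-g(x)}$.
>
> **(b)** Draw $x,z\sim\gamma$. If $z$ passes the test, accept $x$ with probability $\min(\rho/2,1)$.
>
> **(c)** Run Algorithm 1. If $z$ is flat and passes the test, accept $x$ with probability $(\rho/2-1)_+/(\theta Q)$.

**Theorem 3.3.** *For every convex $g\ge0$, Algorithm 2 with the gradient test stops almost surely and returns an exact sample from $\nu_g$. If $g$ is tame, the expected number of value and gradient queries is at most*
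$$\frac{10}{\gamma(\|\nabla g\|\le\varepsilon)^2}.$$
*In particular, it is at most $40$ when $g\in\mathcal S(\beta)$ and $\beta\sqrt d\le\varepsilon$.*

*Proof.* Let $T(z)$ be the probability that $z$ passes the test. By Lemma 3.1, $T(z)=0$ unless $z$ is flat. By Lemma 3.2, the acceptance probability in (c) is at most one.

Adding the three branches and using (1), the point accepted in a round has the following sub-probability density with respect to $\gamma$:
$$\frac1{2+\theta}\Big(e^{-g(x)}+\int T(z)\frac\rho2\,\gamma(\mathrm dz)\Big)=\frac{e^{-g(x)}}{2+\theta}\Big(1+\frac12\mathbf E_\gamma[Te^g]\Big).\tag2$$
This is a positive multiple of $e^{-g(x)}$, which proves termination and exactness.

By Cauchy–Schwarz, $\mathbf E_\gamma[Te^g]\,\mathbf E_\gamma[e^{-g}]\ge(\mathbf E_\gamma T)^2$. Hence a round succeeds with probability at least $(\mathbf E_\gamma T)^2/(2(2+\theta))$.

Branches (a) and (b) use one and three queries. In Algorithm 1, every state has norm at most $\|v_0\|+k$. By Lemma 3.1, branch (c) therefore costs at most $(kd)^{C}$ in expectation, with $C$ independent of $C_0$. We fix $C_0$ so that $\theta(kd)^C\le1$ for all $d\ge2$. A round then costs at most $5/(2+\theta)$ in expectation, and Wald's identity gives the bound.

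Finally, $g\in\mathcal S(\beta)$ satisfies $\|\nabla g(z)\|\le\beta\|z\|$, and $\gamma(\|z\|\le\sqrt d)\ge\frac12$. □

With this inner loop, the proximal sampler is the ideal chain for **every** fixed $\eta$. For $\alpha$-strongly convex $f$, Theorem 3 of Chen et al. (2022) applies with no error term. The law $\mu_K$ of the $K$-th iterate satisfies
$$\mathrm{KL}(\mu_K\|\pi)\le(1+\alpha\eta)^{-2K}\,\mathrm{KL}(\mu_0\|\pi).$$
An overly large step size now affects only the running time.

**Remark 3.4.** If $g\in\mathcal S(\beta)$ is promised, the test $\beta\|z\|\le\varepsilon$ passes only flat points and needs no query. The same proof gives an exact sampler that uses at most 40 values on average when $\beta\sqrt d\le\varepsilon$. This accounts for the "$L$ known" column of the table.

### 3.4 Semi-smooth potentials

Suppose $\|f'(x)-f'(x')\|\le L_s\|x-x'\|^s$ for all subgradients and some $s\in[0,1]$. Center at the proximal point $\bar x$, with $f'(\bar x)=(y-\bar x)/\eta$. Then $\|\nabla g(u)\|\le L_s\eta^{(1+s)/2}\|u\|^s$, so the bound of 40 queries holds whenever $L_s\eta^{(1+s)/2}d^{s/2}\le\varepsilon$. The algorithm is unchanged and knows neither $L_s$ nor $s$.

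## 4 EXACT SAMPLING FROM FUNCTION VALUES

Without gradients, we test whether $g$ is concentrated near $g(z)$. The number of samples grows with $g(z)$, because $e^{g(z)}$ is the only bound on $\rho$ known in advance. Put $\omega=\varepsilon/20$.

> **Algorithm 3: Value test at $z$**
>
> Let $t=g(z)$. First for $\delta=d^{-1/4}$ and then for $\delta=1$:
>
> 1. Draw $n_\delta=\Big\lceil\dfrac{4k}{\log(16/\delta)}+\dfrac{12t}{\log(16/\delta+t)}\Big\rceil$ points $w_i\sim\gamma$.
> 2. If at least half of them satisfy $t-\delta\omega<g(w_i)\le t+\delta\omega$, stop and **pass**.
>
> If neither stage passes, **fail**.

This test can pass at a point that is not flat. The next lemma limits the damage. Write $T(z)$ for the passing probability and $M(z)=\mathbf E_{x\sim\gamma}(\rho/2-1)_+$ for the clipped mass.

**Lemma 4.1.** *For every convex $g\ge0$ and every $z$, we have $T(z)M(z)\le\theta/2$.*

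*Proof.* See Appendix A.4. □

We can flip a coin of bias $T(z)M(z)e^{-g(z)}$ as follows. Run the test and report tails if it fails. Otherwise draw $x\sim\gamma$ and report heads with probability $e^{-g(z)}(\rho/2-1)_+\le1$.

By Lemma 4.1, Fact 2.4 with $A=e^{g(z)}/\theta$ turns this into a coin of bias $T(z)M(z)/\theta$. We use it in a fourth branch of Algorithm 2, which has weight $\theta$.

> **(d)** Draw $z\sim\gamma$. If $z$ is not flat, flip the coin of bias $T(z)M(z)/\theta$. On heads, keep drawing $x\sim\gamma$, accepting each draw with probability $e^{-g(z)}(\rho/2-1)_+$, until one is accepted.

**Theorem 4.2.** *Algorithm 2 with the value test and branch (d) queries only values. For every convex $g\ge0$, it stops almost surely and returns an exact sample from $\nu_g$. If $g\in\mathcal S(\beta)$ and $\beta\sqrt d\le\varepsilon/100$, its expected number of queries is $O(1+\beta d/\log d)$.*

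*Proof.* Branch (c) supplies the weight $T(z)(\rho/2-1)_+$ for flat $z$. On heads, branch (d) returns $x$ with density $(\rho/2-1)_+/M(z)$ relative to $\gamma$, so it supplies the same weight for all other $z$. Thus (2) holds with $2+2\theta$ in place of $2+\theta$. This gives termination and exactness. The cost is computed in Appendix A.5. □

## 5 LOWER BOUND FOR FUNCTION VALUES

We now allow any randomized algorithm, with adaptive queries and an arbitrary output point. It may tolerate an error $\zeta$ and may be given a loose upper bound $\bar\beta$ on the smoothness. It also knows a minimizer of $g$, namely the origin.

**Theorem 5.1.** *Let $0<\beta\le1$, $\beta\le\bar\beta\le\infty$ and $0\le\zeta<1$. Put*
$$m=\min\{\beta d,\ \beta\bar\beta d,\ \log(1/\zeta)\},\qquad B=\min\{1,\beta^2d\}.$$
*Suppose an algorithm that queries only values has two properties:*

- *for every $g\in\mathcal S(\bar\beta)$, its output law is within total variation $\zeta$ of $\nu_g$;*
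- *for every $g\in\mathcal S(\beta)$, it stops within $n$ queries with probability at least $3/4$.*

*Then $n+1\ge c\,m/\log(2+m/B)$.*

*Proof.* By decreasing $c$, we may assume that $m$ exceeds a large constant and that $n+1\le d$. Note that $m\le d$ and $\zeta\le e^{-m}$.

*The instances.* Let $w=\beta d/32$. Let $\chi(s)$ equal $0$ for $s\le0$, equal $s^2/(2w)$ on $[0,w]$, and equal $s-w/2$ for $s\ge w$. For $a\in\mathbb R^d$, define
$$s_a(x)=\frac\beta8\|x\|^2+\langle a,x\rangle,\qquad g_a=\chi\circ s_a .$$
Then $g_a$ is convex and $C^1$, with $g_a\ge0=g_a(0)$. Since $\|\nabla s_a\|^2=\beta s_a/2+\|a\|^2$, its Hessian is almost everywhere at most
$$\frac\beta4+\frac{\beta w/2+\|a\|^2}w=\frac{3\beta}4+\frac{32\|a\|^2}{\beta d}.$$
So $g_a\in\mathcal S(\beta)$ if $\|a\|^2\le B/128$, and $g_a\in\mathcal S(\bar\beta)$ if $\|a\|^2\le m/128$.

*Comparison with a Gaussian.* Let $\gamma_a\propto e^{-s_a}\gamma$. This is $\mathcal N(-\lambda a,\lambda\mathbf I)$ with $\lambda=(1+\beta/4)^{-1}\in[\frac45,1]$.

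Assume $\|a\|^2\le m/128$. By Chebyshev's inequality, the events $\|x\|^2\ge d/2$ and $\langle a,x\rangle\ge-\beta d/32$ each have $\gamma_a$-probability at least $3/4$. Hence $\gamma_a(s_a\ge w)\ge\frac12$. Since $\chi(s)\ge s-w/2$, with equality for $s\ge w$, we obtain
$$\nu_{g_a}\le2\gamma_a .\tag3$$

*Two priors.* Under $\Pr_i$, draw $a\sim\mathcal N(0,\sigma_i^2\mathbf I)$ and run the algorithm on $g_a$, where
$$\sigma_0^2=\frac B{2560\,d},\qquad\sigma_1^2=\frac m{256\,d}.$$
Let $\mathcal E$ be the event that the algorithm stops within $n$ queries and its output $X$ satisfies $\langle a,X\rangle\ge-1$.

Under $\Pr_0$, we have $\|a\|^2\le B/128$ with probability at least $19/20$. For such $a$, (3) and Chebyshev's inequality give $\nu_{g_a}(\langle a,x\rangle<-1)\le1/50$. Therefore
$$\Pr\nolimits_0(\mathcal E)\ge1-\tfrac1{20}-\tfrac14-\tfrac1{50}-\zeta\ge\tfrac12 .$$

Under $\Pr_1$, we have $m/512\le\|a\|^2\le m/128$ except with probability $2e^{-c_1d}$. For such $a$, the variable $\langle a,x\rangle$ has mean at most $-\frac45\|a\|^2$ and variance at most $\|a\|^2$ under $\gamma_a$. By (3), $\nu_{g_a}(\langle a,x\rangle\ge-1)\le2e^{-\|a\|^2/8}$. Therefore
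$$\Pr\nolimits_1(\mathcal E)\le2e^{-c_1d}+\zeta+2e^{-m/4096}\le5e^{-c_2m}.$$

*Change of measure.* Fix the algorithm's internal randomness. Answer each query $x$ with $\langle a,x\rangle$, which determines $g_a(x)$. Stop after at most $n$ queries, and treat the output, if any, as one more query.

Orthonormalize the queries as they arrive, and pad to exactly $n+1$ directions. Each direction depends only on earlier answers. So under $\Pr_i$, the coordinates of $a$ along these directions are independent $\mathcal N(0,\sigma_i^2)$ variables.

The event $\mathcal E$ is the same measurable set of coordinate vectors under both priors. Since $\sigma_1\ge\sigma_0$, the density of the coordinates under $\Pr_1$ is everywhere at least $(\sigma_0/\sigma_1)^{n+1}$ times their density under $\Pr_0$. Averaging over the internal randomness gives
$$5e^{-c_2m}\ge\tfrac12(10m/B)^{-(n+1)/2}.$$
Taking logarithms proves the theorem. □

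**Corollary 5.2.** *Let $\beta\sqrt d\le\varepsilon/100$. Among value-query samplers that are exact on $\mathcal S(\infty)$, the optimal worst-case expected cost on $\mathcal S(\beta)$ is $\Theta(1+\beta d/\log d)$.*

*Proof.* The upper bound is Theorem 4.2.

At least one query is needed almost surely. Indeed, the sub-probability law of outputs made without a query does not depend on $g$. It is dominated by $\mathcal N(0,\sigma^2\mathbf I)$ for every $\sigma\le1$, so it is zero.

If $\beta d\ge1$, apply Theorem 5.1 with $\zeta=0$ and $\bar\beta=\infty$. By Markov's inequality, we may take $n$ to be four times the expected cost, rounded up. Here $m=\beta d$ and $m/B\le d$. □

**Remark 5.3.** Theorem 5.1 also constrains value-based step size tests, such as that of Yuan et al. (2025). Take $\beta\sqrt d\asymp1/\log(1/\zeta)$ and $d$ large. Suppose a test approves every $g\in\mathcal S(\beta)$ with probability at least $0.9$. Suppose also that it approves with probability at most $\zeta$ whenever the clipped sampler has error above $\zeta$. Run the clipped sampler after approval and plain rejection otherwise. Theorem 5.1 applies to this procedure, so the test needs $\Omega(\log(1/\zeta)/\log\log(1/\zeta))$ values as $\zeta\to0$. No fixed sample size suffices, even though $G$ is one-dimensional.

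## 6 CONCLUSIONS

For convex potentials, the inner loop of the proximal sampler can be exact, use no smoothness constant, and have constant cost at step size of order $1/(L\sqrt{d\log d})$. With function values alone, these three properties are incompatible. In the range studied here, such a sampler needs order $Ld/\log d$ queries per unit of step size, so plain rejection is optimal up to a logarithm.

These are query complexity results. The constant $C_0$ is not optimized, and we report no experiments. The statement about the outer chain assumes a fixed step size, since choosing $\eta$ from the current state can destroy invariance. We have not determined whether the factor $\sqrt{\log d}$ in the step size can be removed.

## References

Beskos, A., Pinski, F. J., Sanz-Serna, J. M., and Stuart, A. M. Hybrid Monte Carlo on Hilbert spaces. *Stochastic Processes and their Applications*, 121, 2011.

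Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Ehrhard, A. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 1983.

Fan, J., Yuan, B., and Chen, Y. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

Göbel, A., Liu, J., Manurangsi, P., and Pappik, M. Perfect sampling from rapid mixing. arXiv preprint, 2024.

Gopi, S., Lee, Y. T., and Liu, D. Private convex optimization via exponential mechanism. *COLT*, 2022.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

Huber, M. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25, 2016.

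Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

Low, M. G. On nonparametric confidence intervals. *Annals of Statistics*, 25, 1997.

Neal, R. M. Hamiltonian importance sampling. Talk at the Banff International Research Station, 2005.

Nemirovski, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

Paouris, G. and Valettas, P. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46, 2018.

Protasov, V. Yu. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59, 1996.

*The dimension-free query complexity of exact Gaussian tilting.* arXiv:2612.35381, 2026.

Yuan, B., Fan, J., Liang, J., and Chen, Y. Proximal sampler with adaptive step size. *AISTATS*, 2025.

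## A Appendix

### A.1 Related work

Plain rejection sampling for the inner loop appears in Lee et al. (2021) and Chen et al. (2022). Comparing two independent proposals goes back to Gopi et al. (2022). Fan et al. (2023) used it to reach steps of order $1/(L\sqrt d)$ up to logarithms, and Chen et al. (2026) obtained a gradient-only version. These last three methods truncate, and their error bounds require a step size chosen from a regularity constant. Recent samplers with subpolynomial dimension dependence (OpenAI, 2026; Guo et al., 2026) concern approximate sampling under given curvature bounds.

The closest exact result is arXiv:2612.35381. For a potential with Lipschitz constant $L_0$, it implements the inner loop exactly at $\eta=L_0^{-2}$ with fewer than 164 expected values, without convexity. We do not use that theorem, and we do not claim exactness under a promise (Remark 3.4) as new. Our subject is exactness without a promise, and its cost.

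Several of our tools are borrowed. Regularization by infimal convolution is classical. Algorithm 1 uses a splitting of the kind in Beskos et al. (2011), and Hamiltonian maps were used as importance proposals by Neal (2005). Göbel et al. (2024) obtain exact samples on finite spaces through a rare, expensive correction. Bounding the lower tail of a convex function with Ehrhard's inequality follows Paouris & Valettas (2018). The two-prior argument in Theorem 5.1 is in the spirit of impossibility results for adaptive confidence intervals (Low, 1997).

### A.2 Proof of Lemma 3.1

*Part 1.* The function $\psi$ is convex, coercive and $\varepsilon$-Lipschitz, and its gradient is $1$-Lipschitz. Hence $h$ is $\varepsilon$-Lipschitz, $h(q)\le F_q(q)=g(q)$, and $\|b\|\le\varepsilon$.

Let $w^*$ minimize $F_q$ and put $b^*=\nabla\psi(q-w^*)$. Optimality gives $b^*\in\partial g(w^*)$. For all $q'$ and $w$, convexity of $g$, together with convexity and smoothness of $\psi$, gives
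$$g(w)\ge g(w^*)+\langle b^*,w-w^*\rangle,$$
$$\psi(q'-w)\ge\psi(q-w^*)+\langle b^*,q'-w-q+w^*\rangle+\tfrac12\|\nabla\psi(q'-w)-b^*\|^2 .$$
Adding these,
$$F_{q'}(w)\ge h(q)+\langle b^*,q'-q\rangle+\tfrac12\|\nabla\psi(q'-w)-b^*\|^2 .$$
Minimizing over $w$ shows that $b^*\in\partial h(q)$. Taking $q'=q$ and $w=\hat w(q)$ gives $\|b(q)-b^*\|\le\tau$.

*Part 2.* A subgradient of norm at most $\varepsilon$ at $z$ gives
$$F_z(w)\ge g(z)-\varepsilon\|z-w\|+\psi(z-w)\ge g(z)-\varepsilon^2/2$$
for all $w$, so $z$ is flat. If $z$ is flat, then $h(z)\ge g(z)-\varepsilon^2/2-\tau^2/2\ge g(z)-\varepsilon^2$.

*Part 3.* Since $g\ge0$, we have $\psi(q-w^*)\le g(q)$. So $w^*$ lies in the ball of radius $R=g(q)/\varepsilon+\varepsilon$ about $q$. This ball is contained in the convex hull of the $2d$ points $q\pm\sqrt dR\,e_i$.

Let $U$ be the largest value of $F_q$ at these points. Then $0\le F_q\le U$ on the ball, and we apply Fact 2.2 with $\delta=\min\{\frac12,\tau^2/(2U)\}$. For tame $g$, we have $\log(1/\delta)\le Cd^2\log(k(d+\|q\|))$, which gives the stated cost. □

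### A.3 Proof of Lemma 3.2

Each update of $p$ is a measurable shear of $\mathbb R^{2d}$, and each remaining update is a rotation. So $v_0\mapsto(x,z)$ is a bijection that preserves Lebesgue measure. The Lebesgue density of the output equals that of $v_0$, and dividing by the density of $\gamma\otimes\gamma$ gives $Q$.

Each shear moves the state by at most $\tau k\varepsilon$. The rotations compose to $(q,p)\mapsto(p,-q)$. Consequently
$$\|z-q_0\|\le\pi k\varepsilon/2,\tag4$$
and all states, including the intermediate ones, have norm at most $r=\|v_0\|+k$.

Consider the energy $E_j=\|v_j\|^2/2+k\,h(q_j)$. We only need to show that it cannot decrease much, and convexity gives exactly this direction. With $b=b(q_j)$,
$$\tfrac12\|v_{j+1}\|^2-\tfrac12\|v_j\|^2=-\tau k\langle b,p'\rangle-\tfrac12\tau^2k^2\|b\|^2 .$$
Taylor's formula for the rotation gives $\|q_{j+1}-q_j-\tau p'\|\le\tau^2r/2$. With the subgradient $b^*$ of $h$ at $q_j$ from Lemma 3.1,
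$$h(q_{j+1})-h(q_j)\ge\langle b^*,q_{j+1}-q_j\rangle\ge\tau\langle b^*,p'\rangle-\varepsilon\tau^2r/2 .$$
Using $\|b-b^*\|\le\tau$ and $k\varepsilon^2=1/8$, we get
$$E_{j+1}-E_j\ge-\tau^2k\big(r+\tfrac1{16}+\tfrac{\varepsilon r}2\big)\ge-2\tau^2kr .$$
Summing over the $N$ steps,
$$E_N-E_0\ge-\pi\tau kr\ge-\frac r{2kd}\ge-1-\frac{\|v_0\|^2}{2(d+1)} .$$

The inflated variance of $v_0$ absorbs the last term:
$$\log Q\ge-1+\frac{\|v_N\|^2-\|v_0\|^2}2+\frac{\|v_0\|^2}{2(d+1)}\ge-2+k\big(h(q_0)-h(x)\big).$$
By (4), $h(q_0)\ge h(z)-\pi/16$. For flat $z$, Lemma 3.1 gives $h(z)-h(x)\ge G-\varepsilon^2$. Hence
$$\log Q\ge-\tfrac{17}8+k\big(G-\tfrac\pi{16}\big).$$

If $\rho\le2$, there is nothing to prove. Otherwise $kG\ge\log(\rho/2)+k\log2$. Since $\log2-\pi/16>0.49$ and $k\ge12$, we conclude that $\log Q\ge\log(\rho/2)+k/4$. □

### A.4 Proof of Lemma 4.1

If $g$ is constant, then $M=0$. Assume it is not, so that $\gamma(g\le s)<1$ for all $s$.

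Fix a stage $\delta$. Let $T_\delta$ be its passing probability, and put $t=g(z)$ and
$$P=\gamma(t-\delta\omega<g\le t+\delta\omega).$$
It suffices to show $T_\delta M(z)\le\theta/4$. We may assume $P>0$, since otherwise $T_\delta=0$. We may also assume $\gamma(g\le t-\delta\omega)>0$, since otherwise $M(z)=0$.

Let $\varphi(s)=\Phi^{-1}(\gamma(g\le s))$. Because $\Phi'\le\frac12$ and $\Phi(\varphi(t-\delta\omega))\le1-P$, we have
$$\varphi(t+\delta\omega)-\varphi(t-\delta\omega)\ge2P,\qquad\varphi(t-\delta\omega)\le\ell:=\sqrt{2\log(1/P)} .$$
By Fact 2.3, $\varphi(t-\delta\omega-s)\le\ell-sP/(\delta\omega)$ for all $s\ge0$. So for $x\sim\gamma$, the variable $G=t-g(x)$ is stochastically dominated by
$$\omega+\frac{\delta\omega}P(\ell+|\xi|),\qquad\xi\sim\mathcal N(0,1).\tag5$$
In both cases below we use $\mathbf Ee^{\lambda|\xi|}\le2e^{\lambda^2/2}$.

*Case $P\ge\delta/16$.* Here the clipped mass is small. We have $\ell\le\sqrt k/2$ and $\omega^2=1/(3200k)$. Since $(u-1)_+\le u^k$ for $u\ge0$, (5) gives
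$$M(z)\le2^{-k}\,\mathbf Ee^{kG}\le2^{1-k}\exp\big(k\omega+8k^{3/2}\omega+128k^2\omega^2\big)\le2^{1-k}e^{0.21k}\le\theta/4 .$$

*Case $P<\delta/16$.* Here the test rarely passes. Put $v=1/P$ and $v_*=16/\delta$, so that $v>v_*\ge16$. A union bound gives
$$T_\delta\le2^{n_\delta}P^{n_\delta/2}\le v^{-n_\delta/4}.$$
From (5) and $\ell\le v$, we get $M(z)\le\frac12\mathbf E\rho\le e^{v^2}$. Also $M(z)\le e^t$, because $g\ge0$.

We claim that
$$\frac{\min(t,v^2)}{\log v}\le\frac{3t}{\log(v_*+t)} .$$
For $v^2\ge t$, this follows from $v^3\ge v_*+t$. For $v^2<t$, the left side is increasing in $v$, so it is bounded by its value at $v=\sqrt t$.

The definition of $n_\delta$ now gives $\frac{n_\delta}4\log v\ge k+\min(t,v^2)$. Hence $T_\delta M(z)\le e^{-k}\le\theta/4$. □

### A.5 Running cost in Theorem 4.2

Let $g\in\mathcal S(\beta)$ with $\beta\sqrt d\le\varepsilon/100=\omega/5$. Then $g(u)\le\beta\|u\|^2/2$, and the Gaussian Poincaré inequality gives $\mathrm{Var}_\gamma(g)\le\beta^2d$.

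*Number of rounds.* For independent $z,w\sim\gamma$, Chebyshev's inequality gives
$$\Pr(|g(w)-g(z)|\ge\delta\omega)\le\frac{2\beta^2d}{(\delta\omega)^2}.$$
Apply Markov's inequality to the fraction of points outside the window. For $z\sim\gamma$, stage $\delta$ then fails with probability at most
$$4\beta^2d/(\delta\omega)^2 .\tag6$$
Taking $\delta=1$ gives $\mathbf E_\gamma T\ge21/25$. As in Theorem 3.3, the expected number of rounds is $O(1)$. It remains to bound the expected cost of a round.

*Branch (b).* The first stage of the test costs $O(1+g(z)/\log d)$. The second costs $O(d^{1/8}+g(z)/\log d)$ and runs only if the first fails. By (6) and $\mathbf E_\gamma g\le\beta d/2$, the expected cost is
$$O\Big(1+\frac{\beta d}{\log d}+d^{1/8}\min\Big\{1,\frac{k(\beta d)^2}{\sqrt d}\Big\}\Big).$$
The last term is $O(1)$ if $\beta d\le d^{1/7}$, and is $O(\beta d/\log d)$ otherwise.

*Branch (c).* The test adds $O(k+\|z\|^2)$ queries to the cost computed in Theorem 3.3. After multiplication by the weight $\theta$, the expected total is $O(1)$.

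*Branch (d).* Deciding flatness contributes $O(1)$ in the same way. If $z$ is not flat, Lemma 3.1 gives $\beta\|z\|>\varepsilon$, and so $\|z\|>100\sqrt d$.

Given such a $z$, the coin costs $O((k+\|z\|^2)e^{g(z)}/\theta)$ in expectation. The final loop runs with probability $T(z)M(z)/\theta$ and has mean length $e^{g(z)}/M(z)$, so it adds at most $e^{g(z)}/\theta$. The weight $\theta$ cancels the factor $1/\theta$, which leaves
$$O\Big(\mathbf E_\gamma\big[(k+\|z\|^2)\,e^{\|z\|^2/4}\,\mathbf 1_{\|z\|>100\sqrt d}\big]\Big)=O(ke^{-d})=O(1).$$

Branch (a) uses one query. Wald's identity completes the proof. □
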